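# How Much Can Regularization Gain? A Dimension Threshold in Misspecified Parametric Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In smooth parametric models, regularization is usually credited with reducing the expected risk by order $n^{-2}$, at a strength of order $n^{-1}$. We ask how large a reduction any estimator can guarantee throughout a small fixed $\chi^2$-neighborhood of a reference distribution. For a nondegenerate loss with Hölder smoothness $k\ge3$ in $d$ parameters, the answer has order $n^{-2}$ if $d<2(k-1)$. If $d>2(k-1)$, it is at most of order $n^{-\gamma}$, where $\gamma=1+(1-\frac1k)(1+\frac2d)<2$. For every non-integer $k$ in this range, we construct a strongly convex loss and a regularizer that attain this rate. The order $n^{-2}$ is also exceeded in $L_p$ regression on bounded-density neighborhoods, when $p\ge3$ is not an even integer, $d>2p-1$, and the reference distribution satisfies regularity and heteroscedasticity conditions. There we determine the rate up to a logarithm. The unknown density is never assumed to be smooth.

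## 1 Introduction

Empirical risk minimization has excess risk of order $n^{-1}$ in smooth parametric problems, and it is efficient to that order. The benefit of regularization must therefore be sought in the next term. Liang, Bach, Bouchard and Jordan [14] computed this term for thrice-differentiable losses, allowing misspecified models and data-dependent regularizers. In their analysis the best strength has order $n^{-1}$, and the risk falls by order $n^{-2}$. The same order appears for a bounded Gaussian mean [12] and in later work on data-driven optimization [7, 10].

We would like to know (1) whether some other estimator can gain more, and (2) if so, how much more. At a single distribution the question is trivial, since a lucky constant estimator removes all of the excess risk. We therefore require the gain to hold at every distribution in a fixed nonparametric neighborhood.

The answer depends on how the dimension compares with the smoothness of the loss. For thrice-differentiable losses with bounded derivatives, $n^{-2}$ is the limit when $d\le3$, and also, up to a logarithm, when $d=4$. From $d=5$ on, the infimum of the achievable exponents is
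$$\frac53+\frac4{3d}.$$
The larger gains come from regularizers that are polynomially stronger than $n^{-1}$ and that exploit misspecification.

Section 2 gives a bound for all estimators and a general construction. Section 3 applies them to two examples, in which they match exactly in order and up to a logarithm, respectively. The proofs are in the appendices.

## 2 General theory

### 2.1 Notation

Dots denote derivatives in $\theta$. We write $Pg=\int g\,dP$, and $P_n$ for the empirical distribution of an i.i.d. sample $Z_1,\dots,Z_n\sim P$. Tensors carry the Hilbert–Schmidt norm. Constants $c,C>0$ may depend on the loss and the neighborhood, but not on $n$ or on the distribution $P$ within the neighborhood. All bounds are asserted for sufficiently large $n$.

### 2.2 Setup

Let $\Theta\subset\mathbb R^d$ be compact and convex, and let $\ell(z,\theta)$ be a measurable loss. The risk $\mathcal L_P(\theta)=P\ell(\cdot,\theta)$ has minimizer $\theta_P$. The unregularized estimator $\hat\theta$ minimizes $L_n(\theta)=P_n\ell(\cdot,\theta)$ over $\Theta$. Define
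$$f=\dot\ell(\cdot,\theta_P),\qquad H=\ddot{\mathcal L}_P(\theta_P),\qquad \mathcal I=P[ff^\top],\qquad M=H^{-1}\mathcal I .$$
A subscript $0$ denotes these quantities at a reference distribution $P_0$. In a regular well-specified model, $M$ is the identity.

**Assumption 1** ($k$-smooth loss). *Let $k\ge3$ be real and $m=\lceil k\rceil-1$. The derivatives of $\ell(z,\cdot)$ of orders $0,\dots,m$ are bounded on $\Theta$, and the $m$th is Hölder with exponent $k-m$, all uniformly in $z$.*

**Assumption 2** (Nondegeneracy). *The minimizer $\theta_0$ of $\mathcal L_{P_0}$ is unique and interior to $\Theta$, and $H_0,\mathcal I_0\succ0$.*

We use two neighborhoods of $P_0$, of which the second is the smaller:
$$\mathcal P_2(\rho)=\Big\{P:\Big\|\frac{dP}{dP_0}-1\Big\|_{L^2(P_0)}\le\rho\Big\},\qquad 
\mathcal P_\infty(\rho)=\Big\{P:\Big\|\frac{dP}{dP_0}-1\Big\|_{\infty}\le\rho\Big\}.$$

**Definition 1** (Uniform gain). *The gain of a $\Theta$-valued estimator $\check\theta$ at $P$ is $\mathbb E[\mathcal L_P(\hat\theta)-\mathcal L_P(\check\theta)]$. Its uniform gain on a class $\mathcal P$ is the infimum over $P\in\mathcal P$. The supremum of the uniform gain over all estimators is denoted $\mathbb G_n(\mathcal P)$.*

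The gain is the negative of the relative risk in [14]. Estimators may depend on $\mathcal P$, and hence on $P_0$.

### 2.3 A limit for all estimators

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $s=k-1$. For every sufficiently small $\rho>0$,*
$$cn^{-2}\le\mathbb G_n(\mathcal P_2(\rho))\le C\begin{cases}n^{-2}&d<2s,\\ n^{-2}(\log n)^{2/k}&d=2s,\\ n^{-\gamma}&d>2s,\end{cases}
\qquad\text{where }\ \gamma=2-\frac{d-2s}{d+sd}.\tag{1}$$

The upper bound follows from a statement about approximating the gradient at many scales. Let $Q_0$ be the cube of side $\varepsilon$ centered at $\theta_0$. For $0\le j\le J$, let $\mathcal Q_j$ be its partition into cubes of side $\delta_j=2^{-j}\varepsilon$. Write $3Q$ for the concentric cube with three times the side of $Q$.

**Proposition 1** (Multiscale bound). *Let Assumptions 1 and 2 hold, and let $\rho$ be sufficiently small. Suppose that $\varepsilon$ is below a small constant and that $\delta_J\ge n^{-1/4}/2$. For each $Q\in\mathcal Q_j$, let $A_Q(z,\theta)$ be measurable in $z$ and polynomial in $\theta$ of bounded degree. Put*
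$$\bar r_Q(z)=\sup_{\theta\in3Q}|\dot\ell(z,\theta)-A_Q(z,\theta)|.$$
*Assume that $\bar r_Q(z)\le C\delta_j^2$ and $\sum_{Q\in\mathcal Q_j}\bar r_Q(z)^2\le b_j^2$ for all $z$, where $b_j>0$. With $\Lambda=1+\sum_{j\le J}b_j$,*
$$\mathbb G_n(\mathcal P_2(\rho))\le C\Big(\frac1{n^2\varepsilon^2}+\frac{\Lambda^2}{n^2}+\frac1n\max_{Q\in\mathcal Q_J}P_0\bar r_Q^2\Big).\tag{2}$$
*The same bound holds for $\mathcal P_\infty(\rho)$ with $\Lambda^2\log n$ in place of $\Lambda^2$.*

Both results are proved in Appendix B by constructing a prior. The first term of (2) is the cost of confining $\theta_P$ to $Q_0$. The second is the cost of keeping $P$ in the neighborhood. The third accounts for the part of the gradient that the prior omits.

### 2.4 A circulating regularizer

We now construct a regularizer whose gain can exceed $n^{-2}$. In this subsection, $s\ge2$ is any number with $2s<d$. Choose a mesh $\delta=\delta(n)$ such that
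$$\varepsilon\stackrel{\rm def}=n^{-1/2}\delta^{-s}\to0,\qquad \delta/\varepsilon\to0.\tag{3}$$
To each $a\in\delta\mathbb Z^d$, attach a feature $U_a(z)$ in a separable Hilbert space with a distinguished unit vector $\mathbf e$. This feature will track the fluctuations of the loss at scale $\delta$ near $a$. Its correlation with $f$ will be described by a fixed smooth field $\Gamma:\mathbb R^d\to\mathbb R^d$.

Suppose that **$M_0^{-\top}\Gamma$ is not a gradient**, so that its Jacobian is asymmetric somewhere. Then there is a smooth field $u$, supported in a ball $\{|t|\le r_0\}$, with
$$\operatorname{div}u=0,\qquad \int q>0,\qquad\text{where } q\stackrel{\rm def}=\Gamma^\top M_0^{-1}u.$$
Indeed, take $u=\pm[(\partial_j\zeta)e_i-(\partial_i\zeta)e_j]$, with $\zeta$ a bump supported where the $(i,j)$ asymmetry has constant sign, and integrate by parts.

Let $Y$ be uniform on $\{|y|\le\varepsilon\}$. Define
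$$v(\theta)=\mathbb E\int_0^1Y\,q\Big(\frac{\theta-tY}\delta\Big)dt,\qquad 
\psi(x)=\frac{\langle x,\mathbf e\rangle}{\sqrt{1+\|x\|^2}},$$
and let $\psi_{\mathbf e}$ be the derivative of $\psi$ in direction $\mathbf e$. With $W_a=\sqrt n\,P_nU_a$, set
$$V(\theta,W)=\sum_a\Big[u\Big(\frac{\theta-a}\delta\Big)\psi(W_a)+\frac1\varepsilon\,v(\theta-a)\,\psi_{\mathbf e}(W_a)\Big].\tag{4}$$

As with the plugin procedure of [14], a preliminary fit determines the regularizer:

1. Compute $\hat\theta$, $\hat H=\ddot L_n(\hat\theta)$ and $\hat{\mathcal I}=P_n[\dot\ell(\cdot,\hat\theta)\dot\ell(\cdot,\hat\theta)^\top]$.
2. Put $\hat\Omega=\hat H\hat{\mathcal I}^{-1}\hat H$ if $\hat{\mathcal I}\succeq\mathcal I_0/2$, and $\hat\Omega=0$ otherwise.
3. Minimize $L_n(\theta)+R_n(\lambda,\theta)$, where
$$R_n(\lambda,\theta)=-\frac{\lambda}{n\varepsilon}\,\theta^\top\hat\Omega\,V(\hat\theta,W).\tag{5}$$

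The field $V$ is bounded, so the strength is $O(1/(n\varepsilon))$. The construction has three parts:

- *Shrinkage.* A distribution in the neighborhood cannot give a large mean to many nearly orthogonal features. Most $W_a$ therefore have bounded mean, and $\psi(W_a)$ can cancel some noise in $\hat\theta$.
- *Circulation.* A correction oscillating at scale $\delta$ would ordinarily create a divergence term much larger than the gain. Requiring $\operatorname{div}u=0$ removes that term. In our examples $\Gamma$ is a gradient, so $\int q>0$ is possible only when $M_0$ is not a multiple of the identity.
- *Redistribution.* The features nearest $\theta_P$ might be the ones with large means. The field $v$ replaces the local gain by its average over a ball of radius $\varepsilon$, which makes the gain uniform.

**Proposition 2** (Gain of the regularizer). *Let Assumptions 1 and 2 and condition (3) hold, and let $\mathcal P\subset\mathcal P_2(\rho)$ with $\rho$ sufficiently small. Suppose that every $P\in\mathcal P$ satisfies the following.*

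**(F1)** *$P\|U_a\|^2\le C_1$ for all $a$, and $\ n\sum_{|a-\theta_P|\le\varepsilon}\|PU_a\|^2\le C_1(\varepsilon/\delta)^d$.*

**(F2)** *For $|a-\theta_P|\le4\varepsilon$, we can write $P[f\otimes U_a]=B_a+B_a'$ with $\|B_a'\|\le C_2\|PU_a\|$ and*
$$\sum_{|a-\theta_P|\le D}\|B_a\|^2\le C_2D^{2s}\qquad(\delta\le D\le4\varepsilon).$$

**(F3)** *$\|M-M_0\|\le\kappa$, and $\big\|\delta^{-s}B_a-\Gamma\big(\frac{\theta_P-a}\delta\big)\otimes\mathbf e\big\|\le\kappa$ whenever $|a-\theta_P|\le(r_0+1)\delta$.*

*If $\kappa$ is below a threshold depending only on $C_1,\Gamma,u,M_0$, then for each sufficiently small fixed $\lambda>0$, the regularizer (5) has uniform gain at least $c/(n\varepsilon)^2$ on $\mathcal P$.*

Appendix C contains the proof.

## 3 Two applications of the theory

### 3.1 A loss that attains the limit

**Setup.** A data point consists of $x\in\{\pm1\}^d$ and signs $z_{j,a}$, for $j\ge0$ and $a\in2^{-j}\mathbb Z^d$. This sample space is compact. Under $P_0$, all signs are independent and fair.

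Let $\Theta=[-3,3]^d$ and $A=\operatorname{diag}(2,1,\dots,1)$. Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with small $C^2$ norm, and define
$$\ell(z,\theta)=\frac12|\theta-Ax|^2+\sum_{j\ge0}\ \sum_{a\in2^{-j}\mathbb Z^d}2^{-jk}z_{j,a}\,\varphi(2^j(\theta-a)).\tag{6}$$
Neither $\ell$ nor $P_0$ depends on $n$.

**Theorem 2.** *Let $k>3$ be a non-integer and $d>2(k-1)$. The loss (6) is strongly convex and satisfies Assumptions 1 and 2. For every sufficiently small $\rho>0$,*
$$cn^{-\gamma}\le\mathbb G_n(\mathcal P_2(\rho))\le Cn^{-\gamma},$$
*with $\gamma$ as in (1). A regularizer of the form (5), of strength $O(n^{-\gamma/2})$, attains this order.*

**Corollary 1** (Three derivatives). *Let $d\ge5$. Under Assumptions 1 and 2, $\mathbb G_n(\mathcal P_2(\rho))\le Cn^{-5/3-4/(3d)}$ for small $\rho$. For every $\gamma'>\frac53+\frac4{3d}$, some thrice continuously differentiable example satisfying these assumptions has $\mathbb G_n(\mathcal P_2(\rho))\ge n^{-\gamma'}$.*

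*Proof.* Use Theorem 1 with $k=3$, and Theorem 2 with $k$ close to $3$. $\square$

**Corollary 2** (Necessary strength). *In the setting of Theorem 2, any regularizer that is $a_n$-Lipschitz in $\theta$ has uniform gain at most $Ca_nn^{-\gamma/2}$. In particular, strength $O(n^{-1})$ is suboptimal by a power of $n$.*

Theorem 2 and Corollary 2 are proved in Appendix D.

### 3.2 $L_p$ regression

**Setup.** Let $z=(x,y)$ range over a cube in $\mathbb R^{d+1}$, and let
$$\ell(z,\theta)=\tfrac1p|y-x^\top\theta|^p,$$
where $p\ge3$ is not an even integer. Let $P_0$ have a Lebesgue density $g_0$ that is continuous on $\mathbb R^{d+1}$ and supported in the cube. Suppose that $\theta_0$ is interior to $\Theta$. Then Assumption 1 holds with $k=3$, and Assumption 2 follows from absolute continuity.

**Theorem 3.** *Put $s=p-\frac12$, and let $\rho>0$ be sufficiently small.*

*(a) If $d\le2s$, then $cn^{-2}\le\mathbb G_n(\mathcal P_\infty(\rho))\le Cn^{-2}\log^3n$.*

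*(b) Suppose that $d>2s$, that $M_0$ is not a multiple of the identity, and that $g_0(x,x^\top\theta_0)>0$ for some $x$. Then*
$$cn^{-\gamma_p}\le\mathbb G_n(\mathcal P_\infty(\rho))\le Cn^{-\gamma_p}\log n,\qquad 
\gamma_p=2-\frac{d-2s}{d+s(d-1)}<2.$$
*A regularizer of the form (5) attains the lower bound.*

Appendix E contains the proof. For the cubic loss, part (b) begins at six covariates.

**Heteroscedasticity.** The condition on $M_0$ excludes noise that is independent of $x$. It holds, for example, if $y=(1+x_1^2)\xi$, where $\xi,x_1,\dots,x_d$ are independent and symmetric. In that case $M_0$ is diagonal, and its first entry exceeds the others because $(1+x_1^2)^p$ increases with $x_1^2$.

## 4 Related work and discussion

**Relationship to analyses of regularization.** The expansion in [14] treats regularizers whose rescaled derivatives converge to fixed limits. The regularizer (5) is linear in $\theta$, but its dependence on the data becomes finer as $n$ grows, so that expansion does not cover it.

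Lam [9] proves a first-order impossibility result for improving empirical optimization. Gotoh, Kim and Lim [7] obtain gains of order $n^{-2}$. Lam and Wang [10] study perturbations by a fixed moment function. They show that a first-order gain requires correct side information, which acts as a control variate, and that otherwise the gain is at most of second order. Our features also act as control variates. Their number grows with $n$, however, and their means are constrained only collectively.

**Relationship to second-order efficiency.** Levit [12] found the $n^{-2}$ minimax term for a bounded Gaussian mean. Landsman and Levit [11] showed that a vector field governs the second-order effect of a nuisance parameter, and Levit [13] connected nonparametric second-order bounds with approximate integrability. Our non-gradient condition is in the same spirit.

Second-order terms larger than $n^{-2}$ are known for distribution functions [6] and semiparametric shifts [3], where they come from smoothness of an unknown function. Here the density ratio is merely measurable, and the exponent comes from the known loss and the dimension. Smoothness thresholds for first-order efficiency in high dimension [8] are also different, since here $d$ is fixed and $\hat\theta$ is first-order efficient.

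**Relationship to earlier techniques.** Appendix B uses posterior integration by parts, as in [4] and in the van Trees inequality [5]. Appendix C uses a leave-one-out version of Stein's identity [15]. The formula for $v$ is a variant of Bogovskii's solution of the divergence equation [1]. The series (6) is of Takagi type, and the features in Appendix E are ridge functions with vanishing moments, as in [2].

**Remaining questions.** We have not shown that the logarithms in Theorems 1 and 3 are necessary. For integer $k$, our examples approach the exponent in (1) without attaining it. The homoscedastic case of Theorem 3(b) is also left open. The results concern rates, and we make no claim that (5) helps at moderate sample sizes.

## A Expansion of the gain

By Assumption 2, there is a ball $\Theta_0\subset\Theta$ about $\theta_0$ with the following property. Every function sufficiently close to $\mathcal L_{P_0}$ in $C^2(\Theta)$ is strongly convex on $\Theta_0$, with a uniform constant, and has its unique global minimizer in the interior of $\Theta_0$.

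On $\mathcal P_2(\rho)$ we have $|(P-P_0)g|\le\rho\|g\|_\infty$. For small $\rho$, the property therefore applies to $\mathcal L_P$, and $\theta_P,H,\mathcal I,M$ are within $C\rho$ of their values at $P_0$. In particular, we may assume $\mathcal I\succeq\frac34\mathcal I_0$. The constants in this appendix do not depend on $\rho$.

**Lemma 1.** *Put $\tilde\theta=\theta_P-H^{-1}P_nf$. There is a random variable $X$, with $\mathbb EX^r\le C_rn^{-r/2}$ for all $r\ge1$, such that*
$$|P_nf|+|\hat\theta-\theta_P|+\|H^{-1}\hat\Omega-M^{-1}\|\le X,\qquad|\hat\theta-\tilde\theta|\le X^2.\tag{7}$$
*If $w$ is a statistic with $\sup|w|\to0$ and $\mathbb E|w|^2\le\omega^2$, the regularizer $-w^\top\theta$ has gain at least*
$$\mathbb E[(P_nf)^\top H^{-1}w]-C(\omega^2+\omega/n+n^{-3}).\tag{8}$$

*Proof.* Let $X_0=\|L_n-\mathcal L_P\|_{C^2(\Theta)}+\|(P_n-P)ff^\top\|$. For a uniformly bounded class of functions that is uniformly Lipschitz in a bounded finite-dimensional parameter, every moment of $\sqrt n\sup_g|(P_n-P)g|$ is bounded uniformly in $P$ and $n$ [16, Theorem 2.14.1]. Hence $X_0$ has the stated moments.

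On the event that $X_0$ is below a small constant, both estimators lie in $\Theta_0$ and satisfy their first-order conditions. Strong convexity gives $|\hat\theta-\theta_P|\le CX_0$. Consequently $\hat H-H$ and $\hat{\mathcal I}-\mathcal I$ are $O(X_0)$. Since $\ddot\ell$ is Lipschitz and $\dot L_n(\hat\theta)=0$,
$$\dot{\mathcal L}_P(\hat\theta)=H(\hat\theta-\theta_P)+O(X_0^2),\qquad 
\dot{\mathcal L}_P(\hat\theta)=(\dot{\mathcal L}_P-\dot L_n)(\hat\theta)=-P_nf+O(X_0^2).$$
This proves (7) on the event, with $X=CX_0$.

The regularized estimator satisfies $\dot L_n(\check\theta)=w$, so
$$\check\theta-\hat\theta=H^{-1}w+O\big(|w|(X_0+|w|)\big).$$
It follows that
$$\mathcal L_P(\hat\theta)-\mathcal L_P(\check\theta)=(P_nf)^\top H^{-1}w+O(|w|X_0^2+|w|^2).$$

The complementary event has probability $O(n^{-3})$, and all quantities involved are bounded. Enlarging $C$ gives (7) there too. Taking expectations and applying Cauchy–Schwarz gives (8). $\square$

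## B Proofs of Proposition 1 and Theorem 1

### B.1 The prior

Write $\delta=\delta_J$. For $Q\in\mathcal Q_j$, subtract from $A_Q$ the polynomial of its parent cube, subtracting nothing if $j=0$. Expand each coordinate of the difference in monomials of $(\theta-\text{center of }Q)/\delta_j$. List all the resulting coefficients as $\phi_i(z)$, with levels $j(i)$. By equivalence of norms on polynomials of bounded degree,
$$\sum_{j(i)=j}\phi_i(z)^2\le C\bar b_j^2,\qquad\text{where } \bar b_0=1,\quad\bar b_j=b_j+b_{j-1}.$$

For a small $\sigma>0$, define
$$h_\xi=\sum_i\tau_{j(i)}\xi_i\phi_i,\qquad\tau_j^2=\frac{\sigma^2}{\bar b_j\Lambda}.$$
Let $\mathbb E_\xi$ denote expectation for standard Gaussian $\xi$. Each $h_\xi(z)$ is then centered Gaussian with variance at most $C\sigma^2$. Hence $N(\xi)=P_0(e^{h_\xi}-1)^2$ satisfies $\mathbb E_\xi N\le C\sigma^2$.

Fix a coordinate of the gradient. For $\theta\in Q\in\mathcal Q_J$, telescoping over the ancestors of $Q$ gives a vector $\beta=\beta(\theta)$ such that $h_\beta$ equals this coordinate of $A_Q(\cdot,\theta)$. It satisfies
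$$\|h_\beta\|_\infty\le C,\qquad|\beta|^2\le C\sum_j\tau_j^{-2}\le C\Lambda^2/\sigma^2.$$
On $Q$, the function $\beta(\theta)^\top\xi$ is a polynomial of bounded degree. Its squared supremum is at most a constant times its mean square over $Q$, so
$$\mathbb E_\xi\sup_{\theta\in Q}(\beta(\theta)^\top\xi)^2\le C\Lambda^2/\sigma^2.\tag{9}$$

Now let $dP_{t,\xi}\propto\exp(t^\top f_0+h_\xi)\,dP_0$, where $t\in\mathbb R^d$ and $|t|\le t_0$. Choose $t_0$ small, then $\nu$ small relative to $t_0$, then $\sigma$ small relative to $\nu$.

If $N(\xi)\le\nu^2$, then $P=P_{t,\xi}$ belongs to $\mathcal P_2(C(t_0+\nu))\subset\mathcal P_2(\rho)$, and $dP/dP_0\le Ce^{h_\xi}$. By the implicit function theorem, the derivative of $\theta_P$ under exponential tilting by a bounded function $g$ is $-H^{-1}P[fg]$. In particular,
$$\partial_t\theta_P=-M_0+O(t_0+\nu).$$
Thus $t\mapsto\theta_P$ is bi-Lipschitz with uniform constants. The map $t\mapsto t+M_0^{-1}(\theta_P-\theta_0)$ is a $\frac12$-contraction that moves $0$ by $O(\nu)$. Therefore $\theta_P=\theta_0$ for some $|t|\le t_0/2$.

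Choose smooth cutoffs $\zeta_1,\zeta_2$ with values in $[0,1]$, equal to one when their argument has norm at most $1/8$ and zero when it has norm at least $1/4$. Put
$$\alpha(t,\xi)=\zeta_1\big(N(\xi)/\nu^2\big)\,\zeta_2\big((\theta_P-\theta_0)/\varepsilon\big).$$
The prior $\pi$ has density proportional to $\alpha^2$ with respect to the product of Lebesgue measure on $\{|t|\le t_0\}$ and the standard Gaussian measure.

By Markov's inequality, $N\le\nu^2/8$ with Gaussian probability at least $\frac12$. The properties of $t\mapsto\theta_P$ then show that the normalizing constant is at least $c\varepsilon^d$, and that $\{\alpha>0\}$ has product measure at most $C\varepsilon^d$. They also give, for every cube $K$ of side $r$ and every $F\ge0$,
$$\mathbb E_\pi[\mathbf 1\{\theta_P\in K\}F(\xi)]\le C(r/\varepsilon)^d\,\mathbb E_\xi F.\tag{10}$$
None of these constants grows when $\sigma$ decreases.

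### B.2 The Bayes gain

Expectations now include $P\sim\pi$. The posterior mean $\bar P$ lies in the convex set $\mathcal P_2(\rho)$. For any estimator, the average gain is at most $\mathbb E[\mathcal L_{\bar P}(\hat\theta)-\min\mathcal L_{\bar P}]$.

Let $\mathcal E=\{|\hat\theta-\theta_P|\le\delta/8\}$. By (7), its complement has probability smaller than any power of $n^{-1}$, uniformly in $P$. On $\mathcal E$, the estimate $\hat\theta$ lies in a cube $\hat Q\in\mathcal Q_J$, and $\theta_P\in3\hat Q$. For small $\varepsilon$ we have $3Q_0\subset\Theta_0$, so strong convexity gives
$$\mathbb G_n(\mathcal P_2(\rho))\le C\,\mathbb E|\dot{\mathcal L}_{\bar P}(\hat\theta)|^2+Cn^{-3}.\tag{11}$$

Put $r_Q=\dot\ell-A_Q$. When $\hat\theta\in Q_0$, we have $P_n\dot\ell(\cdot,\hat\theta)=0$, and hence
$$\dot{\mathcal L}_{\bar P}(\hat\theta)=\mathbb E\big[(P-P_n)A_{\hat Q}(\cdot,\hat\theta)+(P-P_n)r_{\hat Q}(\cdot,\hat\theta)\ \big|\ \text{data}\big].\tag{12}$$

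**The polynomial part.** Given the data, $\beta=\beta(\hat\theta)$ is a fixed direction in $\xi$-space. The derivative of the log-likelihood in this direction is $n(P_n-P)h_\beta$. Integrating by parts, with the Gaussian factor removing boundary terms, we get
$$\mathbb E[(P-P_n)h_\beta\mid\text{data}]=\frac1n\,\mathbb E\Big[\frac{2\partial_\beta\alpha}\alpha-\beta^\top\xi\ \Big|\ \text{data}\Big].$$

Since $h_\beta$ is bounded, so are $\partial_\beta\theta_P$ and $\partial_\beta N=2P_0[(e^{h_\xi}-1)e^{h_\xi}h_\beta]$ on $\{N\le\nu^2\}$. Thus $|\partial_\beta\alpha|\le C/\varepsilon$. The factor $\alpha^2$ in the prior cancels the denominator, giving $\mathbb E(\partial_\beta\alpha/\alpha)^2\le C\varepsilon^{-2}$.

By (9) and (10),
$$\mathbb E[\mathbf 1_{\mathcal E}(\beta^\top\xi)^2]\le\sum_{Q\in\mathcal Q_J}\mathbb E_\pi\Big[\mathbf 1\{\theta_P\in3Q\}\sup_{\theta\in Q}(\beta(\theta)^\top\xi)^2\Big]\le C\Lambda^2/\sigma^2.$$
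Off $\mathcal E$, bound $(\beta^\top\xi)^2$ by the sum of these suprema over all cubes. There are only polynomially many cubes, so this contribution is negligible.

**The remainder.** On $3Q$, the polynomial $A_Q$ differs from the linear Taylor polynomial of $\dot\ell$ by $O(\delta^2)$. Equivalence of norms shows that its first two derivatives are bounded. Hence $\dot r_Q$ is bounded and Lipschitz. On $\mathcal E$, with $Q=\hat Q$,
$$|(P_n-P)r_Q(\cdot,\hat\theta)|\le|(P_n-P)r_Q(\cdot,\theta_P)|+\|(P_n-P)\dot r_Q(\cdot,\theta_P)\|\,X+CX^2.$$

Sum the squares of the right side over the boundedly many $Q$ with $\theta_P\in3Q$. Given $P$, the expectation is at most
$$\frac Cn\sum_{Q:\,\theta_P\in3Q}P\bar r_Q^2+\frac C{n^2}.$$
Apply (10) with $F=P_0[e^{h_\xi}\bar r_Q^2]$. The prior mean of the last sum is then at most $C\max_QP_0\bar r_Q^2$. Off $\mathcal E$, the remainder is bounded and its contribution is negligible.

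Jensen's inequality in (12) now gives
$$\mathbb E|\dot{\mathcal L}_{\bar P}(\hat\theta)|^2\le C\Big(\frac1{n^2\varepsilon^2}+\frac{\Lambda^2}{n^2\sigma^2}+\frac1n\max_{Q\in\mathcal Q_J}P_0\bar r_Q^2\Big).\tag{13}$$
With $\sigma$ constant, (11) and (13) prove (2).

**Bounded density ratios.** Take $\sigma^2=c/\log n$. Define $P'$ as $P_{t,\xi}$, but with $h_\xi$ clipped to $[-\nu,\nu]$. Then $P'\in\mathcal P_\infty(\rho)$, and on the support of $\pi$,
$$\|P-P'\|_{\rm TV}\le C\,P_0\big[(1+e^{h_\xi})\mathbf 1\{|h_\xi|>\nu\}\big].$$
By (10) with $K=Q_0$ and the Gaussian tail bound, the prior mean of the right side is $O(n^{-3})$ when $c$ is small. Replacing $P$ by $P'$ changes any estimator's gain by at most $Cn\|P-P'\|_{\rm TV}$. This proves the second assertion of Proposition 1. $\square$

### B.3 Choice of scales

Let $A_Q$ be the Taylor polynomial of $\dot\ell$ of degree $m-1$ at the center of $Q$. Then $\bar r_Q\le C\delta_j^s$, and we may take $b_j=C\varepsilon^s2^{j(d/2-s)}$.

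- If $d<2s$, take $\varepsilon$ constant and $\delta\asymp n^{-1/4}$. Then $\Lambda\le C$ and $\delta^{2s}\le C/n$.
- If $d=2s$, take $\varepsilon=(\log n)^{-1/k}$ and $\delta\asymp n^{-1/4}$. Both $\varepsilon^{-2}$ and $\Lambda^2$ are $O((\log n)^{2/k})$.
- If $d>2s$, take $\varepsilon=n^{-(d-2s)/(2dk)}$ and $2^{Jd}\asymp n$. Then $\delta\asymp n^{-(d+2)/(2dk)}\gg n^{-1/4}$ and $\Lambda^2\le C(1+n\delta^{2s})$. Each term of (2) is $O(n^{-\gamma})$.

This gives the upper bounds in (1).

For the lower bound, apply Lemma 1 with $w=(\theta_0-\hat\theta)/n$ and $\omega=C(\rho+n^{-1/2})/n$. By (7) and $Pf=0$, the expression (8) is at least
$$n^{-2}\big(\operatorname{tr}(H^{-2}\mathcal I)-C\rho-o(1)\big).$$
For small $\rho$ this is at least $cn^{-2}$. $\square$

## C Proof of Proposition 2

Condition (3) and $s\ge2$ imply $\delta\ge n^{-1/4}$ for large $n$.

### C.1 Deterministic estimates

Integrating the derivative in $t$ in the definition of $v$ gives
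$$\operatorname{div}v(\theta)=q(\theta/\delta)-\bar q(\theta),\qquad\text{where }\bar q(\theta)=\mathbb E\,q\big((\theta-Y)/\delta\big).\tag{14}$$
The probability that $|\theta-tY|\le r_0\delta$ is at most $C\min\{1,(\delta/(t\varepsilon))^d\}$, and it vanishes if $t\varepsilon<|\theta|-r_0\delta$. Integrating over $t$ gives, for $i=0,1,2$,
$$\|\partial^iv(\theta)\|\le C\delta^{d-i}(\delta+|\theta|)^{1-d}\,\mathbf 1\{|\theta|\le\varepsilon+r_0\delta\}.\tag{15}$$
Consequently $\sum_a\|\partial^iv(\theta-a)\|\le C\varepsilon\delta^{-i}$, and $\|\partial_\theta^iV\|\le C\delta^{-i}$.

Direct differentiation shows that $\psi$ and $\psi_{\mathbf e}$ have bounded second derivatives, and that
$$\|\nabla\psi(x)\|+\|\nabla\psi_{\mathbf e}(x)\|\le\frac C{1+\|x\|},\qquad(1+\|x\|^2)^{-3/2}\le\psi_{\mathbf e}(x)\le1.\tag{16}$$

### C.2 Removing one observation

Define $S=n\varepsilon\,\mathbb E[(P_nf)^\top H^{-1}\hat\Omega V(\hat\theta,W)]$. Lemma 1, with $\omega=C\lambda/(n\varepsilon)$, shows that the gain is at least
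$$\frac{\lambda S-C\lambda^2-o(1)}{(n\varepsilon)^2}.$$
It suffices to prove $S\ge c$ uniformly in $P$.

By (7), replacing $H^{-1}\hat\Omega$ by $M^{-1}$ changes $S$ by $O(\varepsilon)$. Replacing $\hat\theta$ by $\tilde\theta$ changes it by $O(\varepsilon/(\delta\sqrt n))$. Both errors tend to zero. By exchangeability,
$$S=n\varepsilon\,\mathbb E[f(Z_1)^\top M^{-1}V(\tilde\theta,W)]+o(1).$$

Write $\tilde\theta=\theta^\circ-H^{-1}f(Z_1)/n$ and $W_a=W_a^\circ+U_a(Z_1)/\sqrt n$. The pair $(\theta^\circ,W^\circ)$ is independent of $Z_1$. Expand $V$ to first order about this pair, first in $\theta$ and then in $W$. By Section C.1 and $P\|U_a\|^2\le C_1$, the remainder has mean absolute value
$$O(n^{-2}\delta^{-2}+n^{-3/2}\delta^{-1}+n^{-1})=O(n^{-1}).$$
It contributes $O(\varepsilon)$ to $S$. The constant term contributes nothing, since $Pf=0$.

For the derivative in $\theta$, observe that
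$$P[f^\top M^{-1}(\partial_\theta V)H^{-1}f]=\operatorname{tr}(M^{-1}(\partial_\theta V)M)=\operatorname{div}V.$$
With $u_a=u((\theta^\circ-a)/\delta)$ and $v_a=v(\theta^\circ-a)$, we obtain
$$\begin{aligned}S={}&-\varepsilon\,\mathbb E\operatorname{div}V(\theta^\circ,W^\circ)\\
&+\sqrt n\sum_a\mathbb E\Big\langle\varepsilon M^{-1}u_a\otimes\nabla\psi(W_a^\circ)+M^{-1}v_a\otimes\nabla\psi_{\mathbf e}(W_a^\circ),\ P[f\otimes U_a]\Big\rangle+o(1).\end{aligned}\tag{17}$$

### C.3 The terms of the expansion

The integrand in (17) is polynomially bounded in $n$. By Hoeffding's inequality, we may restrict all expectations to the event $|\theta^\circ-\theta_P|\le\delta n^{-1/8}$, with error $o(1)$. On this event, $u_a=0$ unless $|a-\theta_P|\le(r_0+1)\delta$. Also, by (15),
$$|v_a|\le\bar v_a\stackrel{\rm def}=C\delta^d(\delta+|a-\theta_P|)^{1-d}\,\mathbf 1\{|a-\theta_P|\le2\varepsilon\},\qquad\sum_a\bar v_a\le C\varepsilon.$$
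These bounds are deterministic. We now insert (F2) into (17).

**(a) Terms containing $B_a'$.** We have
$$\sqrt n\|PU_a\|\le2\|\mathbb EW_a^\circ\|\le2\|W_a^\circ\|+2\|W_a^\circ-\mathbb EW_a^\circ\|.$$
Since $W_a^\circ$ has variance at most $C_1$, it follows that $\sqrt n\|PU_a\|\,\mathbb E(1+\|W_a^\circ\|)^{-1}\le C$. By (16), these terms total $O(\varepsilon+\sum_a\bar v_a)=O(\varepsilon)$.

**(b) Terms containing $B_a$ and $v_a$.** Group the lattice points by dyadic distance $D=\delta,2\delta,\dots$ from $\theta_P$, with $D\le4\varepsilon$. Cauchy–Schwarz within each group gives
$$\sqrt n\sum_a\bar v_a\|B_a\|\le C\sqrt n\sum_D\delta^dD^{1-d}\Big(\frac D\delta\Big)^{d/2}D^s
=C\,\frac\delta\varepsilon\sum_D\Big(\frac D\delta\Big)^{1+s-d/2}.$$
This tends to zero, because $1+s-d/2<1$ and $\varepsilon/\delta\to\infty$.

**(c) Terms containing $B_a$ and $u_a$.** There are boundedly many such terms, and $\sqrt n\,\varepsilon=\delta^{-s}$. By (F3), their sum differs from
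$$\mathbb E\sum_aq\Big(\frac{\theta^\circ-a}\delta\Big)\psi_{\mathbf e}(W_a^\circ)$$
by at most $C_3\kappa+o(1)$. For small $\kappa$, the constant $C_3$ depends only on $\Gamma,u,M_0$.

**(d) The divergence.** By (14) and $\operatorname{div}u=0$, the first term of (17) is
$$\mathbb E\sum_a\Big[\bar q(\theta^\circ-a)-q\Big(\frac{\theta^\circ-a}\delta\Big)\Big]\psi_{\mathbf e}(W_a^\circ).$$

The terms involving $q$ in (c) and (d) cancel. Hence
$$S\ge\mathbb E\sum_a\bar q(\theta^\circ-a)\,\psi_{\mathbf e}(W_a^\circ)-C_3\kappa-o(1).\tag{18}$$

For $|\theta|\le\varepsilon-r_0\delta$, we have $\bar q(\theta)=c_1(\delta/\varepsilon)^d$, where $c_1>0$ is $\int q$ divided by the volume of the unit ball. For $|\theta|>\varepsilon+r_0\delta$, it vanishes. In the intervening shell it is $O((\delta/\varepsilon)^d)$. That shell contains $O((\varepsilon/\delta)^{d-1})$ lattice points, so it contributes $o(1)$.

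All other terms of the sum are nonnegative. Keep those with $|a-\theta_P|\le\varepsilon/2$, whose number has order $(\varepsilon/\delta)^d$. By (F1), the average of $\mathbb E\|W_a^\circ\|^2$ over these points is bounded in terms of $C_1$ and $d$. By (16) and Jensen's inequality, the expectation in (18) is at least $c_2-o(1)$, where $c_2>0$ depends only on $C_1$, $d$ and $\int q$. Taking $\kappa<c_2/(2C_3)$ completes the proof. $\square$

## D Proofs of Theorem 2 and Corollary 2

**The assumptions.** Here $m=\lfloor k\rfloor$ and $s=k-1$. At each level of (6), the bumps have disjoint supports. The derivatives of the series up to order $m$ therefore converge uniformly. The increment of the $m$th derivative over a distance $h$ is at most
$$C\sum_j2^{-j(k-m)}\min(1,2^jh)\le Ch^{k-m},$$
since $0<k-m<1$. This proves Assumption 1.

If $\varphi$ is small in $C^2$, all eigenvalues of $\ddot\ell$ are at least $\frac12$. Also $\mathcal L_{P_0}(\theta)=\frac12|\theta|^2+\text{const}$ and $f_0=-Ax$. Thus Assumption 2 holds, with $\theta_0=0$ and $M_0=A^2$. The upper bound follows from Theorem 1.

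**The features.** Take $\Gamma=\nabla\varphi$. The $(1,2)$ asymmetry of the Jacobian of $M_0^{-\top}\Gamma$ is $\pm\frac34\partial_1\partial_2\varphi$. It is not identically zero, because $\varphi$ is nonzero and compactly supported.

Choose $\delta=2^{-J}\asymp n^{-(d+2)/(2dk)}$. Then (3) holds, $(\varepsilon/\delta)^d\asymp n$, and $(n\varepsilon)^{-2}\asymp n^{-\gamma}$.

For $a\in\Theta\cap\delta\mathbb Z^d$, let the vector $T_a(z)$ list the partial derivatives of $\ell(z,\cdot)$ at $a$ of orders $1,\dots,m$. It is bounded by a constant $C_0$. It involves no sign of level $j\ge J$, because each bump at those levels vanishes near $a$. For a constant $0<\eta\le1/(2C_0)$, define
$$\Phi_a=\big(1,\ \eta T_a,\ (\eta T_a)^{\otimes2},\ \dots\big),\qquad U_a=z_{J,a}\Phi_a,\qquad\mathbf e=(1,0,0,\dots)$$
in the Hilbert direct sum of the tensor powers. Set $U_a=0$ for $a\notin\Theta$. Then $\|\Phi_a-\mathbf e\|\le2C_0\eta\le1$. Tensoring with $\eta T_a$ shifts the components of $\Phi_a$, so
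$$\|P[T_a\otimes U_a]\|\le\eta^{-1}\|PU_a\|.\tag{19}$$

**A Bessel inequality.** Let $\mathcal A$ be a finite set of lattice points. Suppose the Hilbert-valued functions $G_a$, $a\in\mathcal A$, have norm at most $b$ and involve none of the signs $z_{J,a'}$ with $a'\in\mathcal A$. For arbitrary unit vectors $y_a$, the functions $z_{J,a}\langle G_a,y_a\rangle$ are centered and orthogonal under $P_0$. Apply Bessel's inequality to $dP/dP_0-1$ and optimize over the $y_a$. This gives
$$\sum_{a\in\mathcal A}\|P[z_{J,a}G_a]\|^2\le\rho^2b^2.\tag{20}$$
Taking $G_a=\Phi_a$ proves (F1), with $C_1$ independent of $\eta$ and of $\rho\le1$.

**Conditions (F2) and (F3).** Write $f=\Pi_a+r_a$, where $\Pi_a$ is the Taylor polynomial of $\dot\ell$ about $a$, of degree $m-1$, evaluated at $\theta_P$. Then $\Pi_a$ is a bounded deterministic linear map applied to $T_a$, and $|r_a|\le C|\theta_P-a|^s$. Set
$$B_a'=P[\Pi_a\otimes U_a],\qquad B_a=P[r_a\otimes U_a].$$
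By (19), $\|B_a'\|\le C\eta^{-1}\|PU_a\|$.

Let $a^*$ be the lattice point with $\theta_P\in a^*+[0,\delta)^d$. The only sign of level $J$ in $r_a$ occurs in the term $\delta^sz_{J,a^*}\Gamma((\theta_P-a^*)/\delta)$. Applying (20) to $G_a=r_a\otimes\Phi_a$ gives
$$\sum_{a\ne a^*,\ |a-\theta_P|\le D}\|B_a\|^2\le C\rho^2D^{2s}.$$
For all these points, $\Gamma((\theta_P-a)/\delta)=0$.

At $a^*$, the rest of $r_{a^*}$ is $O(\delta^s)$ and does not involve $z_{J,a^*}$. Another application of (20) gives
$$\delta^{-s}B_{a^*}=\Gamma\Big(\frac{\theta_P-a^*}\delta\Big)\otimes P\Phi_{a^*}+O(\rho).$$
Thus (F2) holds, and (F3) holds with $\kappa=C(\rho+\eta)$, where $C$ is independent of $\rho$ and $\eta$. Choosing both small and applying Proposition 2 proves Theorem 2. $\square$

**Proof of Corollary 2.** Strong convexity of $L_n$ implies that the regularized estimator satisfies $|\check\theta-\hat\theta|\le Ca_n$. Under the prior of Appendix B, convexity of $\mathcal L_{\bar P}$ bounds its average gain by $Ca_n\mathbb E|\dot{\mathcal L}_{\bar P}(\hat\theta)|$. By (13), with the scales of Section B.3, this is at most $Ca_nn^{-\gamma/2}$. $\square$

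## E Proof of Theorem 3

When $d>2s$, we use the scales
$$\delta=n^{-\frac{d+1}{2(d+s(d-1))}},\qquad\varepsilon=n^{-1/2}\delta^{-s}=n^{-\frac{d-2s}{2(d+s(d-1))}}.\tag{21}$$
They satisfy (3), as well as $(\varepsilon/\delta)^d=n\varepsilon$ and $(n\varepsilon)^{-2}=\delta^{2s}/n=n^{-\gamma_p}$.

### E.1 Upper bounds

If $x=0$, the gradient vanishes and we take $A_Q=0$. Otherwise, let $\Delta_Q$ be the distance from the center $a$ of $Q\in\mathcal Q_j$ to the hyperplane $\{\theta:x^\top\theta=y\}$.

If $\Delta_Q\le3\sqrt d\,\delta_j$, take $A_Q=0$. If not, take the Taylor polynomial of $\dot\ell$ about $a$ of degree $\lceil p\rceil-1$. Its error on $3Q$ is at most $C\delta_j^{\lceil p\rceil}\Delta_Q^{p-1-\lceil p\rceil}$. In both cases,
$$\bar r_Q\le C\delta_j^{p-1}(1+\Delta_Q/\delta_j)^{-1}.$$

Sum the squares along rows of cubes in the coordinate direction in which $|x_i|$ is largest. Each row contributes $O(\delta_j^{2p-2})$. We may therefore take
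$$b_j=C\delta_j^{p-1}2^{j(d-1)/2}=C\varepsilon^{p-1}2^{j(d/2-s)}.$$
Since $\Delta_Q\ge c|y-x^\top a|$ and $g_0$ is bounded, integration in $y$ gives $P_0\bar r_Q^2\le C\delta_j^{2s}$.

If $d\le2s$, take $\varepsilon$ constant and $\delta_J\asymp n^{-1/4}$. Then $\Lambda\le C\log n$.

If $d>2s$, take $\varepsilon$ from (21) and $\delta_J\asymp\delta$. Then
$$\Lambda^2\le C\big(1+\delta^{2s-1}(\varepsilon/\delta)^{d-1}\big)=C(1+n\delta^{2s}).$$
Proposition 1 gives both upper bounds. The lower bound in (a) follows from Theorem 1 and $\mathcal P_\infty(\rho)\subset\mathcal P_2(\rho)$.

### E.2 The lower bound in (b)

**The features.** Choose $\varphi\in C_c^\infty(\mathbb R)$ with
$$\int r^i\varphi(r)\,dr=0\quad(0\le i<d),\qquad\int|r|^p\varphi^{(4)}(r)\,dr\ne0.$$
If no such function existed, the fourth distributional derivative of $|r|^p$ would be a polynomial. Then $|r|^p$ would be a polynomial, which is false because $p$ is not an even integer.

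Take real-valued features, with $\mathbf e=1$:
$$U_a(x,y)=\delta^{-1/2}\varphi\Big(\frac{y-x^\top a}\delta\Big).$$
Define $\mu(x)=g_0(x,x^\top\theta_0)$ and the smooth functions
$$F(b)=\frac1p\int|r-b|^p\varphi(r)\,dr,\qquad\Gamma(t)=\int x\,F'(x^\top t)\,\mu(x)\,dx.$$

**The non-gradient condition.** Since $M_0$ is not a multiple of the identity, there are $i,j$ for which the quadratic form
$$\chi(x)=(M_0^{-\top}x)_i\,x_j-(M_0^{-\top}x)_j\,x_i$$
is nonzero. The $(i,j)$ asymmetry of the Jacobian of $M_0^{-\top}\Gamma$ at $t$ equals $\int\chi(x)F''(x^\top t)\mu(x)\,dx$. Its Hessian at $t=0$ is
$$F^{(4)}(0)\int xx^\top\chi(x)\mu(x)\,dx.$$
Our choice of $\varphi$ gives $F^{(4)}(0)\ne0$. Pairing the integral with the matrix of $\chi$ gives $\int\chi^2\mu$, which is positive because $\mu$ is continuous, nonnegative and not identically zero. Hence $M_0^{-\top}\Gamma$ is not a gradient.

**A Bessel inequality.** For finitely supported coefficients $c_a$, Plancherel's theorem in $y$ gives
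$$\int\Big|\sum_ac_aU_a(x,y)\Big|^2dy=\frac1{2\pi}\int|\hat\varphi(\omega)|^2\,\Big|\sum_ac_ae^{-i\omega x^\top a/\delta}\Big|^2d\omega.$$
The points $a/\delta$ lie in $\mathbb Z^d$. By periodicity and Parseval's identity, the integral of the last squared sum over a fixed cube of values of $x$ is at most $C(1+|\omega|^{-d})\sum_ac_a^2$.

The function $\hat\varphi$ decays rapidly and is $O(|\omega|^d)$ at zero, so the integral over $\omega$ converges. By duality, every square-integrable $G$ supported in the sample space satisfies
$$\sum_a\Big(\int U_aG\Big)^2\le C\int G^2.\tag{22}$$

**Conditions (F1) and (F2).** Let $g\le2g_0$ be the Lebesgue density of $P\in\mathcal P_\infty(\rho)$, where $\rho\le1$. Boundedness of $g$ gives $PU_a^2\le C$.

If $D\ge\delta$ and $|a-\theta_P|\le D$, then on the sample space $U_a$ vanishes outside the slab $S_D=\{|y-x^\top\theta_P|\le CD\}$. This slab has volume $O(D)$, and $|f|\le CD^{p-1}$ on it. Apply (22) to $g\mathbf 1_{S_\varepsilon}$ and to the coordinates of $fg\mathbf 1_{S_D}$:
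$$\sum_{|a-\theta_P|\le\varepsilon}(PU_a)^2\le C\varepsilon,\qquad\sum_{|a-\theta_P|\le D}|P[fU_a]|^2\le CD^{2p-1}.$$
Since $n\varepsilon=(\varepsilon/\delta)^d$ and $2p-1=2s$, these are (F1) and (F2), with $B_a'=0$. The constants do not depend on $\rho$.

**Condition (F3).** Put $t=(\theta_P-a)/\delta$ and substitute $y=x^\top a+\delta r$. This gives
$$\delta^{-s}B_a=-\iint x\,|r-x^\top t|^{p-1}\operatorname{sgn}(r-x^\top t)\,\varphi(r)\,g(x,x^\top a+\delta r)\,dr\,dx.$$
Replacing the density by $\mu(x)$ gives exactly $\Gamma(t)$.

For $|t|\le r_0+1$, we have $|a-\theta_0|\le C(\rho+\delta)$. The error of the replacement is therefore at most $C\rho$ plus a constant times the modulus of continuity of $g_0$ at $C(\rho+\delta)$. Also $\|M-M_0\|\le C\rho$. Both bounds are below the threshold of Proposition 2 when $\rho$ is small and $n$ is large. The uniform gain is then at least $c/(n\varepsilon)^2=cn^{-\gamma_p}$. $\square$
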